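\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand\Eb{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Fc{\mathcal{F}}
\newcommand\Gc{\mathcal{G}}
\newcommand\Ic{\mathcal{I}}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\ldec{\lambda_{\mathrm{dec}}}
\newcommand\lgu{\lambda_{\mathrm{g}}}
\def\egaldef{\stackrel{\mbox{\tiny def}}{=}}
\newcommand{\dproof}{\noindent {\it Proof.} \quad}
\newcommand{\fproof}{\hfill $\blacksquare$ \medskip}

\begin{document}
\title{Non-Monotone Stability and Guaranteed Throughput of Large IEEE~802.11 Broadcast Networks with Unequal Loads}
\author{Claude}
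\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $N$ buffered stations sharing one channel under the IEEE~802.11 broadcast back-off. Each station is the greedy station of Fayolle and Muhlethaler, in which a packet leaves after one transmission, with or without collision. We make no decoupling assumption, and the Poisson arrival rates $\lambda_i$ may differ. Let $\lambda$ be the largest rate, $T$ the packet duration, $W$ the back-off window, and
\[
\theta=\frac{T}{W+1}\sum_{i=1}^N\lambda_i\Bigl(1-\frac{\lambda_i}{\lambda}\Bigr).
\]
The network is transient whenever $\theta>\log(2/\lambda T)$. Conversely, for fixed $W$, as $N\to\infty$ with $\lambda T\log N\to0$, it is ergodic whenever $\theta\le(1-\varepsilon)\log(1/\lambda T)$. In this range stability is therefore decided by the dispersion of the rates, not by their sum, and lowering some rates can make an ergodic network transient. For fixed $W$, the highest ceiling on the individual rates that guarantees ergodicity is $4(W+1)(\log N-2\log\log N+O(1))/(NT)$. Used as such a ceiling, the maximum throughput of Fayolle and Muhlethaler can be improved asymptotically by the factor $4(W+1)$, and by no larger factor.
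\end{abstract}

\emph{MSC $2020$ Subject Classification}: Primary 60J10; secondary 60K25, 90B18.

\section{Introduction}
Most analyses of the IEEE~802.11 back-off follow Bianchi~\cite{Bianchi} and replace the competitors of a station by an independent random environment. For the broadcast mode see~\cite{Wang}. Within this framework, Fayolle and Muhlethaler~\cite{FM} gave the stations infinite buffers and found an explicit maximum throughput $\ldec$ for each of $N$ identical stations. For a fixed window $W$ and packets of duration $T$, it is equivalent to $\log N/(NT)$.

Unequal loads have been treated for unicast traffic under similar decoupling hypotheses~\cite{MDL,WL}. The closest rigorous result seems to be that of Bordenave, McDonald and Prouti\`ere~\cite{BMP}. They prove that decoupling gives the asymptotic stability region of slotted ALOHA with attempt probabilities of order $1/N$, and they extend their approach to non-adaptive CSMA. Their limiting region is \emph{monotone}: one never leaves it by lowering arrival rates. Studies of saturated stations have shown that frozen counters make successive slots dependent~\cite{MC,TBX}, but we know of no work on what this does to the stability region. Non-monotone stability conditions are known in multiclass networks, where they come from routing and priorities~\cite{Dumas,Ye}.

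Here we keep the station of~\cite{FM}, remove the decoupling assumption, and ask how far $\ldec$ can be raised if the network must remain ergodic \emph{whatever rates the stations choose below it}. The model is set up in Sections~\ref{sec:para} and~\ref{sec:model}. Sections~\ref{sec:trans} and~\ref{sec:ergo} give explicit sufficient conditions for transience and for ergodicity, valid for every $N\ge2$. Section~\ref{sec:large} lets $N\to\infty$ with $W$ fixed. The two conditions then agree to first order, provided that the largest rate is $o(1/(T\log N))$. The stability region turns out not to be monotone, although all stations hear each other and run the same protocol. The answer to our question is asymptotically $4(W+1)\ldec$.

\section{System parameters}\label{sec:para}
The network is described by the following data.
\begin{itemize}
\item $N\ge2$, the number of stations. In~\cite{FM} this number is $M+1$.
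\item $T$ and $\sigma$, the lengths of a \emph{full slot} and of a \emph{mini-slot}. They are fixed, with $0<\sigma\le T$.
\item $W\ge1$, the window. A back-off is uniform on $\{0,\dots,W\}$. Its mean is $m=W/2$, and it vanishes with probability $q=1/(W+1)$.
\item $\lambda_1,\dots,\lambda_N>0$, the rates of independent Poisson arrival streams. The largest is $\lambda=\lambda_1$, and the smallest is denoted by $\mu$.
\end{itemize}
Three derived quantities will be used throughout.
\begin{itemize}
\item $\rho_i=\lambda_i/\lambda\le1$, the relative load of station $i$.
\item $a_i=q\lambda_iT$, the \emph{weight} of station $i$. We write $a=a_1$ for the largest weight.
\item The \emph{dispersion}, which is zero when all the rates are equal,
\begin{equation}\label{eq:theta}
\theta\egaldef\sum_i a_i(1-\rho_i)=\frac{\lambda T}{W+1}\sum_i\rho_i(1-\rho_i).
\end{equation}
\end{itemize}
Logarithms are natural. In this notation, the maximum throughput of the decoupled greedy network~\cite[Theorem 3.7]{FM} is
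\begin{equation}\label{eq:dec}
\ldec=\frac{1-u}{T(1-u^N)+\sigma u^N},\qquad\text{where }\ 2u^N=W(1-u),\quad u\in[0,1].
\end{equation}

\section{Model of a network of interacting greedy stations}\label{sec:model}
\subsection{Dynamics}
At a slot boundary, station $i$ holds $Q_i$ packets in a FIFO buffer and has a counter $K_i\in\{0,\dots,W\}$, with $K_i=0$ if $Q_i=0$.
\begin{itemize}
\item If some non-empty station has its counter at zero, the slot is full. Every such station sends its first packet, which leaves whether or not it collides. The other counters are frozen.
\item Otherwise the slot is a mini-slot, and every non-empty station lowers its counter by one.
\item At the end of the slot, the packets which arrived during it join the buffers. Each packet which has just come to the head of a buffer draws a back-off, and this becomes the counter of its station.
\end{itemize}
These are the rules of~\cite[Section 3.1]{FM}, except that the channel is made busy by the other stations instead of by Bernoulli trials.

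The process $X=(K_i,Q_i)_{1\le i\le N}$ is a Markov chain. Without arrivals it reaches the empty state, from which one mini-slot can lead to any state. So it is irreducible and aperiodic. We call the network ergodic, or transient, when $X$ is.

As in saturated models~\cite{TBX}, it is convenient to count time in mini-slots. A \emph{cycle} consists of a mini-slot and of the $B\ge0$ full slots which separate it from the next mini-slot. It lasts $D=\sigma+BT$. Observed at the beginnings of cycles, $X$ is an irreducible chain $(X_n)$ on the set $\Ic$ of states in which every non-empty station has a positive counter. We write $\Eb_x$ for the expectation over a cycle started from $x\in\Ic$.

After a full slot, only the stations which have just drawn a zero can transmit. Hence the next slot is a mini-slot with conditional probability at least $(1-q)^N\ge2^{-N}$, and
\begin{equation}\label{eq:mom}
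\sup_{x\in\Ic}\Eb_xD^2<\infty.
\end{equation}
In particular, $X$ is ergodic as soon as $(X_n)$ is positive recurrent.

\subsection{The back-off workload}
Give every packet, on arrival, a \emph{mark} equal to the back-off it will use. The marks of the packets behind the heads of the buffers have not yet influenced $X$. Given the past of $X$, they are therefore independent and uniform, and $\Eb_x$ includes the average over them.

The \emph{workload} $V_i$ of station $i$ is its counter plus the marks of the packets behind the head. At the beginning of a cycle, $V_i=0$ if and only if $Q_i=0$. The total weight of the empty stations at that instant is
\[
H\egaldef\sum_i a_i\ind{V_i=0}.
\]
Consider a cycle starting at time $0$, and use primes for the values at its end. Let $S_i(t)$ be the sum of the marks arriving at station $i$ during $[0,t]$. For all $t\ge0$, including $t>D$, set
\[
U_i(t)=(V_i-1)^++S_i(t),\qquad F(t)=\sum_i a_i\ind{U_i(t)=0}.
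\]
A transmission does not change the workload, so
\begin{equation}\label{eq:lindley}
V_i'=U_i(D),\qquad H'=F(D).
\end{equation}
The function $F$ is non-increasing. Almost surely its jumps have size at most $a$.

Let $\Fc_t$ be generated by the initial state, the initial marks, and the marked arrivals in $[0,t]$. Then $D$ is a stopping time, and $S_i(t)-m\lambda_it$ is a centred compound Poisson process. By~\eqref{eq:mom} and Wald's identities,
\begin{equation}\label{eq:wald}
\Eb[V_i'-V_i\mid\Fc_0]=m\lambda_i\,\Eb[D\mid\Fc_0]-\ind{V_i>0},
\qquad \sup_{x\in\Ic}\Eb_x(V_i'-V_i)^2<\infty.
\end{equation}

\subsection{Structure of a cycle}
Put $t_k=\sigma+kT$. Slot $0$ is the interval $[0,t_0]$, and slot $k\ge1$ is $(t_{k-1},t_k]$. Let $A_i(k)$ be the number of packets with mark zero which reach station $i$ during slot $k$, at an instant where $U_i$ vanishes.

If $K_i=1$ at time $0$, let $P_i(0)$ be one plus the number of consecutive zero marks just behind the head of buffer $i$. Otherwise let $P_i(0)=0$. Then define
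\[
P_i(k+1)=\bigl(P_i(k)+A_i(k)-1\bigr)^+,\qquad k\ge0.
\]
Finally, let $\Gc$ be generated by $\Fc_0$ and by all the arrivals with a positive mark. The whole paths of $U$ and $F$ are $\Gc$-measurable.

\begin{lem}\label{lem:cycle}
We have
\begin{equation}\label{eq:B}
B=\min\{k\ge0:\ P_i(k)=A_i(k)=0\ \text{ for all } i\}.
\end{equation}
Given $\Gc$, the $A_i(k)$ are independent Poisson variables. Their means $a_i(k)$ satisfy $a_i(k)\le a_i$ and
\begin{equation}\label{eq:means}
F(t_k)\le\sum_i a_i(k)\le F(t_{k-1}),\qquad k\ge1.
\end{equation}
\end{lem}
\dproof
No counter is lowered after slot $0$. So a packet can be sent during the cycle exactly when neither it nor any packet ahead of it needs another mini-slot. Among the initial packets of station $i$, there are $P_i(0)$ of this kind. A new packet is of this kind when its mark is zero and $U_i=0$ at its arrival. A station holding such packets sends one in each full slot, so it holds $P_i(k)+A_i(k)$ of them at time $t_k$, for $k\le B$. This gives~\eqref{eq:B}.

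The zero marks arrive in independent Poisson streams of rates $q\lambda_i$, which are independent of $\Gc$. Thus $a_i(k)$ is $q\lambda_i$ times the time that $U_i$ spends at zero during slot $k$. The bounds follow, since $U_i$ is non-decreasing and $\sigma\le T$.
\fproof

\section{Transience conditions}\label{sec:trans}
A backlogged station needs mini-slots, and empty stations can prevent them from occurring. Indeed, an empty station which receives a packet with mark zero transmits in the very next slot. If the empty stations have weight $H$, a run of full slots stops at a given slot with probability at most about $e^{-H}$. On the other hand, if there are enough mini-slots for station $1$, then station $i$ is empty during a fraction at least $1-\rho_i$ of them, so the average of $H$ is at least $\theta$. We now make these two statements precise.

We use the classical device of dummy packets~\cite{RE}. In the \emph{modified network}, station $1$ has an infinite supply of packets, so that $V_1=U_1=\infty$. The bound~\eqref{eq:mom}, the relations~\eqref{eq:lindley} and Lemma~\ref{lem:cycle} hold there with the same proofs.

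\begin{lem}\label{lem:upper}
In the modified network, for every state $x$ at the beginning of a cycle,
\begin{equation}\label{eq:up1}
\Eb_x\bigl[e^{H'}\ind{B\ge1}\bigr]\le\Eb_xB.
\end{equation}
If moreover $a\le1$, then for every $h>0$,
\begin{equation}\label{eq:up2}
\Eb_x\bigl[(H'-h)^+\ind{B\ge1}\bigr]\le3e^{-h}\Bigl(1+\frac{4}{\mu Th}\Bigr).
\end{equation}
\end{lem}
\dproof
The event $\{B\ge k\}$ depends only on $\Gc$ and on the $A_i(j)$ with $j<k$. The event $\{B=k\}$ requires in addition that all the $A_i(k)$ vanish. By~\eqref{eq:lindley} and~\eqref{eq:means}, for any function $g\ge0$,
\begin{equation}\label{eq:g}
\Eb\bigl[g(H')\ind{B\ge1}\mid\Gc\bigr]\le\sum_{k\ge1}g(F(t_k))\,e^{-F(t_k)}\,\Pb(B\ge k\mid\Gc).
\end{equation}
The choice $g(z)=e^z$ gives~\eqref{eq:up1}.

For $y>0$, the instants at which $F\in(y,y+1]$ form an interval $J_y$. A station with $U_i=0$ stops contributing to $F$ at rate $(1-q)\lambda_i\ge\mu/2$. So the compensator of $F(0)-F(t)$ grows at rate at least $\mu F(t)/2$. The jumps of $F$ made from $(y,y+1]$ add up to at most $1+a\le2$. Hence
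\[
\frac{\mu y}{2}\,\Eb_x|J_y|\le2,
\]
and $J_y$ contains on average at most $1+4/(\mu Ty)$ of the points $t_k$. Now take $g(z)=(z-h)^+$ in~\eqref{eq:g}, bound the probabilities by $1$, and group the terms according to the interval $J_{h+j}$ which contains $t_k$. Since $\sum_{j\ge0}(j+1)e^{-j}<3$, we obtain~\eqref{eq:up2}.
\fproof

\begin{thm}\label{th:trans}
The network is transient under either of the conditions
\begin{align}
\lambda T\,e^{\theta}&>2,\label{eq:T1}\\
\mu T\,\theta e^{\theta}&\ge50W.\label{eq:T2}
\end{align}
\end{thm}
\dproof
Start the modified network with $K_1=1$ and the other stations empty. Number the cycles from $0$. Let $Z_n$ be the starting time of cycle $n$, and let $H_n$ and $B_n$ be its values of $H$ and $B$. Put
\[
d_n=\frac{m\lambda Z_n}{n},\qquad \overline H_n=\frac1n\sum_{k<n}H_k,\qquad \overline B_n=\frac1n\sum_{k<n}B_k.
\]
The first three steps prove that
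\begin{equation}\label{eq:claim}
\liminf_{n\to\infty} d_n>1\quad\text{almost surely}.
\end{equation}

\emph{Step 1: a lower bound on $\overline H_n$.} Each mini-slot which finds station $i\ge2$ non-empty removes one unit of its workload. By the strong law of large numbers, the workload it has received by time $Z_n\ge n\sigma$ is $n\rho_id_n(1+o(1))$. So it is empty in a fraction at least $1-\rho_id_n(1+o(1))$ of the first $n$ mini-slots. Station $1$ contributes nothing to $\theta$. Hence, almost surely on the event $\{\liminf d_n\le1\}$, there is a subsequence along which
\begin{equation}\label{eq:sub}
\overline H_n\ge\theta-o(1),\qquad m\lambda T\,\overline B_n\le d_n\le1+o(1).
\end{equation}

\emph{Step 2: runs of mini-slots.} If $B_k=0$, no packet leaves during cycle $k$, so $H_{k+1}\le H_k$. Station $1$ transmits at least once in any $W$ consecutive cycles. Thus for $k\ge W$ there is $j\in\{k-W,\dots,k-1\}$ with $B_j\ge1$ and $H_k\le H_{j+1}$. For a convex non-decreasing function $g\ge0$, this and Jensen's inequality give
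\begin{equation}\label{eq:runs}
g(\overline H_n)\le\frac1n\sum_{k<n}g(H_k)\le\frac Wn\sum_{k<n}g(H_{k+1})\ind{B_k\ge1}+O(1/n).
\end{equation}

\emph{Step 3: upper bounds on $\overline H_n$.} The $H_k$ are bounded, and the $B_k$ have bounded second moments. Averages of martingale differences with bounded second moments tend to zero almost surely. So, up to $o(1)$, the inequalities of Lemma~\ref{lem:upper} hold for averages along the path.

With $g(z)=e^z$ in~\eqref{eq:runs}, we get $\exp\overline H_n\le W\overline B_n+o(1)$. Together with~\eqref{eq:sub}, this implies $e^\theta\le W/(m\lambda T)=2/(\lambda T)$. Thus~\eqref{eq:claim} holds under~\eqref{eq:T1}.

Suppose now that~\eqref{eq:T2} holds and~\eqref{eq:T1} fails. Then $a\le1$, $\theta\ge25$, and $\mu T\theta\le2\theta e^{-\theta}\le1$. Take $g(z)=(z-h)^+$ with $h=\theta-1\ge4\theta/5$. By~\eqref{eq:up2} and~\eqref{eq:runs},
\[
\limsup_{n\to\infty}\overline H_n\le h+3We^{-h}\Bigl(1+\frac4{\mu Th}\Bigr)
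\le\theta-1+\frac{18eW}{\mu T\theta e^\theta}<\theta,
\]
because $18e<50$. This is again incompatible with~\eqref{eq:sub}, and~\eqref{eq:claim} is proved.

\emph{Step 4: removing the dummy packets.} Let $C_n$ be the number of packets sent by station $1$ in cycles $0,\dots,n$. Its back-offs are independent with mean $m$, so $C_n/n\to1/m$. Let $\Pi$ be an independent Poisson process of rate $\lambda$. By~\eqref{eq:claim}, $\Pi(Z_n)-C_n\to\infty$ almost surely. Hence, for some integer $L\ge1$, the event
\[
\{L+\Pi(Z_n)-C_n\ge1\ \text{ for all } n\ge0\}
\]
has positive probability. Run the original network with the same randomness, giving station $1$ the arrival process $\Pi$ and $L$ initial packets. On this event, by induction over the slots, station $1$ is never empty and the two networks make the same transmissions. So $Q_1\to\infty$ with positive probability, and the irreducible chain $X$ is transient.
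\fproof

\begin{rem}
Take $T=1$, $\sigma=0.05$, $W=3$ and $N=400$. If every station is saturated, the stations are independent renewal processes when time is counted in mini-slots. At steady state each sends at least $j\ge1$ packets in a cycle with probability $2q^j$. The saturation throughput per station is therefore
\[
\frac{2/W}{\sigma+T\sum_{j\ge1}\bigl[1-(1-2q^j)^N\bigr]}\approx0.139.
\]
Now give one station the rate $0.12$ and all the others the rate $0.06$. Then $\theta=2.9925$ and $\lambda Te^\theta>2.3$. The network is transient, although every station offers less than the saturation throughput.
\end{rem}

\section{Ergodicity conditions}\label{sec:ergo}
The previous argument cannot simply be reversed. The average of $H$ might be small while rare large values produce very long cycles. We shall avoid estimating these cycles, by building a Lyapunov function whose drift depends only on the part of a cycle where $F$ is already small. Two auxiliary estimates are needed. They are proved in Appendices~\ref{app:tail} and~\ref{app:max}.

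\begin{lem}\label{lem:tail}
Let $y>0$ and $\tau_y=\inf\{t\ge0:F(t)\le y\}$. If $a\le1/25$ and $ay\le1/10$, then for all $x\in\Ic$,
\[
\Eb_x(D-\tau_y)^+\le T\Bigl(\frac32\,e^y+10\log(5N)\Bigr).
\]
\end{lem}

\begin{lem}\label{lem:max}
For every $\varepsilon>0$ there is $\kappa>0$ such that the function
\[
M(v)=\frac1\kappa\log\sum_j e^{\kappa v_j/\rho_j}
\]
satisfies, for all but finitely many $x\in\Ic$,
\[
\Eb_x[M(V')-M(V)]\le m\lambda\,\Eb_xD-1+\varepsilon.
\]
\end{lem}

Set
\begin{equation}\label{eq:eta}
\eta(h)\egaldef W\lambda T\bigl(e^h+5\log(5N)\bigr).
\end{equation}

\begin{thm}\label{th:ergo}
The network is ergodic under either of the conditions
\begin{align}
&\eta\Bigl(\sum_i a_i\Bigr)<1,\label{eq:E1}\\
&\theta<h\bigl(1-\eta(h)\bigr)\quad\text{for some } h>0.\label{eq:E2}
\end{align}
\end{thm}
\dproof
We use Foster's criterion~\cite{FMM}. It says that an irreducible chain is positive recurrent if there is a function $f\ge0$ whose drift $\Eb_xf(X_1)-f(x)$ is finite everywhere and at most a negative constant outside a finite set. We take $f(x)=\Eb_x\mathcal L(V)$, where $\mathcal L\ge0$ is a Lipschitz function of the workloads. Given $X_1$, the marks behind the heads are again independent and uniform. So the drift of $f$ equals $\Eb_x[\mathcal L(V')-\mathcal L(V)]$, which is finite by~\eqref{eq:wald}.

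\emph{Step 1: the end of a cycle.} Under~\eqref{eq:E1}, put $h=\sum_ia_i$. In both cases $\eta(h)<1$, so
\[
a\le\frac{W\lambda T}2<\frac1{2(e^h+11.5)}<\frac1{25}.
\]
As $e^h+11\ge7h$, we also have $a(h+a)\le1/14+1/625<1/10$. Lemma~\ref{lem:tail} applies with $y=h+a$, and $\frac32e^y\le2e^h$. With $\tau=\tau_{h+a}$ it gives
\begin{equation}\label{eq:end}
m\lambda\,\Eb_x(D-\tau)^+\le\eta(h).
\end{equation}
If $\sum_ia_i\le h$, then $\tau=0$. By Lemma~\ref{lem:max} with $\varepsilon<1-\eta(h)$, the function $\mathcal L=M$ meets Foster's criterion. This settles~\eqref{eq:E1}. From now on we assume~\eqref{eq:E2} and $\sum_ia_i>h$.

\emph{Step 2: a function whose drift does not involve $D$.} Let
\[
G(v)=\sum_i a_i\bigl(\rho_iM(v)-v_i\bigr).
\]
It is non-negative, because $M(v)\ge v_i/\rho_i$. Apply Lemma~\ref{lem:max} and~\eqref{eq:wald}. Since $\rho_i\lambda=\lambda_i$, the terms in $\Eb_xD$ cancel. Outside a finite set we obtain
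\begin{equation}\label{eq:driftG}
\Eb_x[G(V')-G(V)]\le\sum_ia_i\bigl(\ind{Q_i>0}-\rho_i+\varepsilon\bigr)=\theta-H+\varepsilon\sum_ia_i.
\end{equation}

\emph{Step 3: a function which compensates for $H$.} Let
\[
\Psi(v)=\min\Bigl\{\sum_i w_iv_i:\ 0\le w_i\le a_i,\ \sum_iw_i=h\Bigr\}.
\]
This function is non-negative and Lipschitz. It vanishes when the stations with $v_i=0$ have total weight at least $h$. We follow it through a cycle in three stages, writing $s=\min(\tau,D)$.

First, if $w$ attains the minimum for $V$, then $\sum_iw_i\ind{V_i>0}\ge h-H$. Using the same $w$ for $U(0)$ gives
\[
\Psi(U(0))\le\Psi(V)-h+H.
\]
Second, $\Psi(U(s))\le\Psi(U(0))$. This is trivial if $\tau=0$. If $\tau>0$, then $F(s)\ge F(\tau)\ge h$, since the jumps of $F$ are at most $a$, and so $\Psi(U(s))=0$.

Third, let $w$ now attain the minimum for $U(s)$, chosen as a function of $U(s)$. Then
\[
\Psi(V')\le\Psi(U(s))+\sum_iw_i\bigl(S_i(D)-S_i(s)\bigr).
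\]
Here $s\le D$ are integrable stopping times and $w$ is $\Fc_s$-measurable. By optional stopping and~\eqref{eq:end}, the last sum has mean
\[
\Eb_x\Bigl[\sum_iw_i\,m\lambda_i\,(D-\tau)^+\Bigr]\le h\,\eta(h).
\]
The three stages together yield
\begin{equation}\label{eq:driftPsi}
\Eb_x[\Psi(V')-\Psi(V)]\le H-h\bigl(1-\eta(h)\bigr).
\end{equation}

\emph{Step 4: conclusion.} Add~\eqref{eq:driftG} and~\eqref{eq:driftPsi}. Outside a finite set, the drift of $\mathcal L=G+\Psi$ is at most
\[
\theta-h\bigl(1-\eta(h)\bigr)+\varepsilon\sum_ia_i.
\]
By~\eqref{eq:E2}, this constant is negative when $\varepsilon$ is small enough.
\fproof

\section{About large networks}\label{sec:large}
In this section $W$ is fixed, $N\to\infty$, and the rates may depend on $N$. We write
\[
\ell=\log\frac1{\lambda T}.
\]

\subsection{Boundary of the stability region}
\begin{thm}\label{th:region}\mbox{ }
\begin{enumerate}
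\item If $\theta>\ell+\log2$, the network is transient.
\item If $\lambda T\log N\to0$ and $\theta\le(1-\varepsilon)\ell$ for a fixed $\varepsilon\in(0,1)$, the network is ergodic for all large $N$.
\item If $\lambda T\le(\log N)^{-2}$ and $\theta\le\ell-\log\ell-\log W-2$, the network is ergodic for all large $N$.
\end{enumerate}
\end{thm}
\dproof
The first assertion restates~\eqref{eq:T1}. In the other two, $\ell\to\infty$ and we check~\eqref{eq:E2}. For the second, take $h=(1-\varepsilon/2)\ell$. Then
\[
\eta(h)=W(\lambda T)^{\varepsilon/2}+5W\lambda T\log(5N)\to0.
\]
For the third, take $h=\ell-\log(W\ell)$. Here $\lambda T\log N\le\sqrt{\lambda T}=e^{-\ell/2}$, so
\[
h\,\eta(h)\le1+5W\ell\,\lambda T\log(5N)=1+o(1).
\]
Thus $h(1-\eta(h))>h-2\ge\theta$ for large $N$.
\fproof

\begin{rem}
In terms of $N$, $\lambda$ and $\theta$, the bounds in assertions 1 and 3 are both optimal up to additive constants. Take $\lambda T=N^{-1/2}$ and $\lambda_2=\dots=\lambda_N=\rho\lambda$, so that $\theta=(N-1)a\rho(1-\rho)$. For large $N$, each value
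\[
\theta\in\bigl[\ell-\log\ell+\log(51W),\ \ell-\log W-1\bigr]
\]
is obtained for two values of $\rho$. One is $O(\ell/\sqrt N)$, and the other tends to $1$.

For the first, $\sum_ia_i-\theta=a+(N-1)a\rho^2\to0$. Hence $\eta(\sum_ia_i)\le e^{-1}+o(1)$, and the network is ergodic by~\eqref{eq:E1}. For the second, $\mu T\theta e^\theta\ge(51-o(1))W$, and the network is transient by~\eqref{eq:T2}.
\end{rem}

\subsection{A lighter load can destroy ergodicity}
\begin{thm}\label{th:nonmon}
Give every station the rate $\lambda=1/(6WT\log(5N))$. Then the network is ergodic. Let
\[
k=\bigl\lceil25\,W(W+1)\log N\log\log N\bigr\rceil.
\]
For all large $N$, either of the following changes makes the network transient.
\begin{enumerate}
\item The rates of $k$ stations are halved.
\item The rates of all the stations but one are multiplied by $1-k/N$.
\end{enumerate}
\end{thm}
\dproof
With equal rates, $\theta=0$. Also $\eta(1/2)<1$, because $e^{1/2}<\log10$. So~\eqref{eq:E2} holds.

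For large $N$, neither change alters the largest rate. After the first, $\theta=ka/4$. After the second, $\theta=(N-1)a\frac kN(1-\frac kN)\sim ka$. In both cases
\[
\theta\ge\Bigl(\frac{25}{24}-o(1)\Bigr)\log\log N,
\]
whereas $\log(2/\lambda T)\sim\log\log N$. So~\eqref{eq:T1} holds.
\fproof

By halving the $k$ rates one at a time, we also find an ergodic network which stops being ergodic when a \emph{single} station halves its rate.

\subsection{The guaranteed throughput}
Theorem~\ref{th:nonmon} shows that a rate which is sustainable when all the stations use it need not be a safe ceiling. We therefore define the \emph{guaranteed throughput}
\[
\lgu\egaldef\sup\bigl\{\Lambda:\ \text{the network is ergodic for all }(\lambda_1,\dots,\lambda_N)\in(0,\Lambda]^N\bigr\}.
\]

\begin{thm}\label{th:guar}
For fixed $W$ and all large $N$,
\begin{equation}\label{eq:guar}
-\log\bigl(12W(W+1)\bigr)\ \le\ \frac{NT\lgu}{4(W+1)}-\log N+2\log\log N\ \le\ \log25.
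\end{equation}
In particular, with $\ldec$ given by~\eqref{eq:dec},
\[
\lim_{N\to\infty}\frac{\lgu}{\ldec}=4(W+1).
\]
\end{thm}
\dproof
For a constant $c$, put
\[
y=\log N-2\log\log N+c,\qquad \Lambda=\frac{4(W+1)y}{NT}.
\]
Then
\begin{equation}\label{eq:lim}
\Lambda T\,ye^y\to4(W+1)e^c.
\end{equation}

Take first $e^c=1/(12W(W+1))$, and any rates in $(0,\Lambda]$. Since $\rho_i(1-\rho_i)\le1/4$, formula~\eqref{eq:theta} gives $\theta\le y$. With $h=y+1$, by~\eqref{eq:lim},
\[
h\,\eta(h)\le hW\Lambda T\bigl(e^h+5\log(5N)\bigr)\to\frac e3<1.
\]
So for large $N$, uniformly in the rates, $h(1-\eta(h))>y\ge\theta$. The network is ergodic by~\eqref{eq:E2}, which proves the lower bound.

Take next $e^c=25$, with $\lambda_1=\Lambda$ and $\lambda_2=\dots=\lambda_N=\Lambda/2$. Then $\theta=y-y/N$, and~\eqref{eq:lim} gives $\mu T\theta e^\theta\to50(W+1)$. The network is transient for large $N$ by~\eqref{eq:T2}, which proves the upper bound.

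It remains to estimate $\ldec$. If $1-u=b\log N/N$ with $b>0$ fixed, then $u^N=N^{-b+o(1)}$. For large $N$, the increasing function $2u^N-W(1-u)$ is thus positive at this point when $b<1$, and negative when $b>1$. The root in~\eqref{eq:dec} therefore satisfies $1-u\sim\log N/N$ and $u^N\to0$. Hence $\ldec\sim\log N/(NT)$.
\fproof

By the last estimate, the decoupled network saturates when its total load $N\lambda T$ reaches $(1+o(1))\ell$. Theorem~\ref{th:region} gives a condition of the same form for the interacting network, with the dispersion $\theta$ in place of the total load.

\section{Partial conclusion}
For a fixed window and a large number of stations, we have seen how far the maximum throughput of~\cite{FM} can be improved. With exactly equal rates, the network sustains a load which is larger by a factor of order at least $N/\log^2N$, but a slight imbalance destroys ergodicity at that load. The improvement which survives every imbalance is asymptotically the factor $4(W+1)$. Up to the $O(1)$ term in~\eqref{eq:guar}, the worst case is one station at the ceiling and all the others at half of it.

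These results concern the emptying of buffers in the model of Section~\ref{sec:model}. As in~\eqref{eq:dec}, collided packets are counted in the throughput. The numerical constants have not been optimized. Theorems~\ref{th:trans} and~\ref{th:ergo} remain valid when $\lambda T\log N$ does not tend to zero, or when $W$ grows like a power of $N$. They no longer match in those two regimes, and the stability boundary there is left open.

\bigskip
\begin{center}{\bf APPENDIX}\end{center}
\appendix
\section{Lemma~\ref{lem:tail} on the end of a cycle}\label{app:tail}
Let $k_0=\min\{k\ge1:t_{k-1}\ge\tau_y\}$, which is finite and $\Gc$-measurable. Let $\nu$ be the number of indices $k$ with $k_0\le k\le B$. Since $t_{k_0-1}\le\tau_y+T$,
\begin{equation}\label{eq:nu}
(D-\tau_y)^+\le T(1+\nu).
\end{equation}
Let $\Gc_k$ be generated by $\Gc$ and the $A_i(j)$ with $j<k$. The event $\{B\ge k\}$ and the non-negative integer
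\[
\Phi_k=\sum_i\bigl(2^{P_i(k)}-1\bigr)
\]
are $\Gc_k$-measurable. If $A$ is a Poisson variable with mean $b\le1/25$, then
\[
\Eb\,2^{(p+A-1)^+}-1=
\begin{cases}
2^{p-1}e^b-1\le0.53\,(2^p-1),& p\ge1,\\
\cosh b-1\le b^2,& p=0.
\end{cases}
\]
By Lemma~\ref{lem:cycle}, it follows that
\begin{equation}\label{eq:Phi}
\Eb[\Phi_{k+1}\mid\Gc_k]\le0.53\,\Phi_k+a\sum_ia_i(k).
\end{equation}
The last term is always at most $Na^2$. For $k\ge k_0$ it is at most $ay\le1/10$, by~\eqref{eq:means}.

We first bound $\Phi_{k_0}$. Let $P^*=\max_iP_i(0)$. Iterating~\eqref{eq:Phi} gives
\[
\Eb[1+\Phi_{k_0}\mid\Gc]\le1+\Phi_0+N\le2N\,2^{P^*}.
\]
Since $\Pb_x(P_i(0)>j)\le q^j\le2^{-j}$, we have
\[
\Eb_xP^*\le\sum_{j\ge0}\min(1,N2^{-j})\le\log_2N+3.
\]
Jensen's inequality, applied conditionally on $\Gc$, now gives
\begin{equation}\label{eq:start}
\Eb_x\log(1+\Phi_{k_0})\le2\log(4N).
\end{equation}

Write $\nu=\nu_0+\nu_1$, where $\nu_0$ counts the indices with $\Phi_k=0$ and $\nu_1$ those with $\Phi_k\ge1$. On the event $\{k_0\le k\le B,\ \Phi_k=0\}$, Lemma~\ref{lem:cycle} gives $\Pb(B=k\mid\Gc_k)\ge e^{-y}$. Summing over $k$ yields $\Eb_x\nu_0\le e^y$.

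For $k\ge k_0$, inequality~\eqref{eq:Phi} and Jensen's inequality give
\[
\Eb\Bigl[\log\frac{1+\Phi_{k+1}}{1+\Phi_k}\Bigm|\Gc_k\Bigr]\le\log\frac{1.1+0.53\,\Phi_k}{1+\Phi_k}\le
\begin{cases}
1/10,&\Phi_k=0,\\
-1/5,&\Phi_k\ge1,
\end{cases}
\]
since $\log0.815<-1/5$. Sum over $k_0\le k\le\min(B,k_0+n)$, take expectations, and let $n\to\infty$. With~\eqref{eq:start}, we find
\[
\frac15\,\Eb_x\nu_1\le2\log(4N)+\frac1{10}\,\Eb_x\nu_0.
\]
Hence $\Eb_x\nu\le\frac32e^y+10\log(4N)$. The lemma follows from~\eqref{eq:nu}, because $10\log(5/4)>1$.
\fproof

\section{Lemma~\ref{lem:max} on the largest workload}\label{app:max}
Put
\[
\delta_j=\frac{V_j'-V_j}{\rho_j},\qquad \pi_j=\frac{e^{\kappa V_j/\rho_j}}{\sum_ie^{\kappa V_i/\rho_i}}.
\]
In the variables $v_j/\rho_j$, the gradient of $M$ at $V$ is the probability vector $\pi$. At every point the Hessian has the form $\kappa(\operatorname{diag}p-pp^{\mathsf T})$ for a probability vector $p$, so it is at most $\kappa$ times the identity. Therefore
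\[
M(V')-M(V)\le\sum_j\pi_j\delta_j+\frac\kappa2\sum_j\delta_j^2.
\]
By~\eqref{eq:wald}, we can fix $\kappa$ so small that the last term has mean at most $\varepsilon/2$ for every $x$. Again by~\eqref{eq:wald}, and because $\rho_j\le1$,
\[
\Eb[\delta_j\mid\Fc_0]\le m\lambda\,\Eb[D\mid\Fc_0]-1+\ind{V_j=0}.
\]
The vector $\pi$ is $\Fc_0$-measurable, and $\pi_j\le e^{-\kappa\max_iV_i}$ when $V_j=0$. Hence
\[
\Eb_x[M(V')-M(V)]\le m\lambda\,\Eb_xD-1+\frac\varepsilon2+N\,\Eb_xe^{-\kappa\max_iV_i}.
\]
The workload of a non-empty station $i$ includes $Q_i-1$ independent uniform marks. So the last expectation is at most $\gamma^{\max_iQ_i-1}$, where $\gamma=q\sum_{j=0}^We^{-\kappa j}<1$. The last term is therefore below $\varepsilon/2$ outside a finite set of states.
\fproof

\end{document}
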